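# The beampattern determines when a single Direction-Of-Arrival can be reliably estimated

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mean-square error of direction-of-arrival (DOA) estimation has a threshold, below which rare large errors dominate. We locate this threshold for one source of known strength and uniformly random phase and direction in white Gaussian noise. For directions on a grid, we compare the minimum mean-square support error $R$ with an explicit sum $U$ over the beampattern. For every linear array, grid size and signal-to-noise ratio (SNR), we prove $c\min\{1,U\}\le R\le U$ with an absolute constant $c>0$. Moreover, $R/U\to1$ uniformly as $U\to0$. For a continuous direction and antennas on the half-wavelength lattice, a similar integral decides whether the error is within a constant factor of the Cramér-Rao bound. For the random linear array at any fixed SNR, we obtain the number of antennas needed for reliable recovery of one source, with its exact leading constant.**

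## I. Introduction

Sparse antenna arrays are used in radar, sonar and radio astronomy to obtain a wide aperture from few elements. The price is high sidelobes. When the SNR or the number of antennas is too small, a sidelobe is occasionally mistaken for the source, and the mean-square error rises far above the Cramér-Rao bound (CRB). A designer needs to know where this happens for a given array, and whether a better estimator could postpone it.

Weng and Wang [1] posed this question in the language of compressive sensing. They place the directions on $N$ grid points, measure the $\ell_2$-norm error of the estimated support, and ask how many randomly placed antennas make it vanish. Their necessary condition comes from the Hammersley-Chapman-Robbins (HCR) bound, following Hormati, Karbasi, Mohajer and Vetterli [2]. This bound covers only unbiased estimators, and [2] reports a 9 dB gap between it and their guarantee for maximum likelihood (ML).

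There is a large literature on both sides of this gap. The method of interval errors [3], [4], [5] approximates the error of ML by adding one pairwise error term for each sidelobe. It rests on a union bound, so it does not limit other estimators. The Barankin [6], Ziv-Zakai [7], [8], [9] and Weiss-Weinstein [10] bounds are lower bounds, but to our knowledge none has been shown to locate the threshold for every array.

The closest earlier result is due to Burnashev [11], [12]; see [13] for a review. He proved that the best signal set of energy-to-noise ratio $\Gamma$ conveys a scalar parameter with mean-square error $e^{-\Gamma/3+o(\Gamma)}$. That theorem gives the exponent of the best design, and does not determine the error of a given one. In coding theory, the union bound is known to have the correct exponent under conditions on the rate and the distance distribution [14].

In this paper, we show that for one source a pairwise sum gives the error of the *best* estimator throughout the reliable regime, whatever the array. The results are as follows.

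1. On a grid, reliable recovery is possible if and only if an explicit beampattern sum $U$ tends to zero. The minimum error is then $(1-o(1))U$ (Theorems III.1 and IV.1).
2. For a continuous direction and a lattice array, a beampattern integral decides whether the CRB is attained up to a constant factor (Theorem IV.2).
3. For a continuous direction and any array, there is a lower bound at every SNR that dominates the Ziv-Zakai bound of [7], without valley filling, up to an absolute constant (Theorem III.2).
4. For the random array of [1] with one source and fixed per-antenna SNR $\rho$, the threshold is $(1+o(1))\mu(\rho)\log N$ antennas, with $\mu$ given in (20) (Theorems III.3 and IV.3). To first order, this is at least twelve times the necessary number stated in [1]. The necessary part extends to $K$ sources.

The union bound on the ordinary error probability can be small and still far from tight. The $\ell_2$ criterion behaves differently because it constrains the errors at every angular scale. We prove that these constraints force the direction to remain identifiable after a 6 dB loss of SNR. A typical confusion of two directions occurs halfway between their signals, where each is 6 dB weaker. The competing direction can therefore be identified from the observation and the true signal, so the pairwise errors hardly overlap. The use of a list decoder to add up error events goes back to Shannon, Gallager and Berlekamp [15].

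Section II defines the model and the beampattern sums. Section III proves the lower bounds, and Section IV proves the matching upper bounds. Section V gives conclusions.

## II. Problem Formulation

Consider $M$ antennas at real positions $d_1,\dots,d_M$, measured in half wavelengths. We describe the angle $\vartheta$ by $u=(1+\cos\vartheta)/2\in[0,1]$. After a known phase is removed from each antenna, the normalized steering vector is

$$a(u)=M^{-1/2}\left[e^{j2\pi d_1u},\dots,e^{j2\pi d_Mu}\right]^{T}. \tag{1}$$

The array receives $\theta\sqrt M\,a(u)+z$, where $z\sim\mathcal{CN}(0,\sigma^2I)$. The per-antenna SNR is $\rho=|\theta|^2/\sigma^2>0$, and the array SNR is $\Gamma=M\rho$. The phase $\varphi$ of $\theta$ is uniform and unknown.

We multiply the observation by $\sqrt2/\sigma$ and identify $\mathbb C^M$ with $\mathbb R^{2M}$, with inner product $\langle x,y\rangle=\operatorname{Re}x^Hy$. The model becomes

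$$Y=x(u,\varphi)+Z,\qquad x(u,\varphi)=\sqrt A\,e^{j\varphi}a(u),\qquad A=2\Gamma, \tag{2}$$

where $Z$ is a standard real Gaussian vector.

Let $g_x$ be the density of $x+Z$, and let $p_u$ be the average of $g_{x(u,\varphi)}$ over $\varphi$. Define the beampattern and the two-point error by

$$b(h)=|a(0)^Ha(h)|,\qquad H(h)=\int\frac{p_u\,p_{u+h}}{p_u+p_{u+h}}\,dy. \tag{3}$$

By unitary invariance, $H(h)$ depends only on $\Gamma$ and $b(h)$, and it reduces to an integral in at most four real dimensions. Let $P_e(h)=\frac12\int\min\{p_u,p_{u+h}\}$ be the error probability of the best test between the two directions. Then

$$P_e(h)\le H(h)\le\min\{2P_e(h),\,1/2\}. \tag{4}$$

We write $\bar\Phi$ for the Gaussian tail function and $I_0$ for the modified Bessel function, and we use $I_0(t)\asymp e^t/\sqrt{1+t}$ for $t\ge0$. The positive constants $c,C,\kappa$ may change from line to line. They are absolute unless a dependence is indicated.

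**Lemma II.1.** *Let $t=\Gamma(1-b(h))/2$. Then $H(h)\ge\bar\Phi(\sqrt{2t})$. For a source at $u$ with array SNR at least $\Gamma$,*

$$\mathbb P\left(|a(u+h)^HY|\ge|a(u)^HY|\right)\le(1+t)e^{-t}. \tag{5}$$

*Proof:* Couple the two uniform phases so that the signals $x,x'$ are at squared distance $2A(1-b)=8t$. Then $\int\min\{p_u,p_{u+h}\}\ge\int\min\{g_x,g_{x'}\}=2\bar\Phi(\sqrt{2t})$, which gives the first claim.

For (5), we may assume $b<1$. In suitable orthonormal coordinates and up to phases, the steering vectors are $(r,s)$ and $(s,r)$, with $r>s\ge0$ and $2rs=b$. The event is then $|Y_2|\ge|Y_1|$. It implies $|Z_1|+|Z_2|\ge\sqrt A(r-s)=2\sqrt t$, and hence $|Z_1|^2+|Z_2|^2\ge2t$. The chi-square law with four degrees of freedom gives (5). ■

We consider three settings. In each, $\pi$ denotes the uniform prior on the directions, and the infimum is over all estimators, biased or not.

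*Grid.* Here $u=u_0+n\Delta$ with $n\in\{0,\dots,N-1\}$ and $N\ge2$. The grid of [1] has $\Delta=1/N$. Put $R=\inf\mathbb E(\hat n-n)^2$, allowing real-valued $\hat n$. Recovery is called *reliable* along a sequence of problems if $R\to0$. Define

$$U=\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)k^2H(k\Delta),\qquad W_\alpha=\sum_{k=1}^{N-1}\min\{k,N-k\}^\alpha H(k\Delta). \tag{6}$$

A termwise comparison gives $W_2\le2U$.

*Interval.* Here $u\in[0,1]$ and $R_I=\inf\mathbb E(\hat u-u)^2$.

*Lattice.* Here the $d_m$ are integers, not all equal, so that $u$ lies on the circle $\mathbb R/\mathbb Z$. Let $R_T$ be the minimum mean-square circular error. With $\bar d$ and $s_d^2$ the mean and variance of the positions, define

$$w=\frac1{2\pi s_d\sqrt A},\qquad V_\alpha=\frac1w\int_0^{1/2}h^\alpha H(h)\,dh. \tag{7}$$

The CRB is $w^2$. We always assume $w\le1/2$, since otherwise the CRB exceeds the largest possible error. For $x=x(u,\varphi)$, put $x_h=x(u+h,\varphi-2\pi\bar dh)$. The inequality $|e^{jt}-1|\le|t|$ gives

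$$\|x_h-x\|\le|h|/w. \tag{8}$$

Two elementary facts will be used repeatedly. First, let $\operatorname{dist}$ be the distance in which the error is measured. The triangle and Cauchy-Schwarz inequalities give, for weights $p,p'\ge0$,

$$p\operatorname{dist}(\hat u,u)^2+p'\operatorname{dist}(\hat u,u')^2\ge\frac{pp'}{p+p'}\operatorname{dist}(u,u')^2. \tag{9}$$

Second, let $\tilde u$ be a sample from the posterior, and let $\bar p=\int p_u\,d\pi(u)$. Given $(u,\varphi)$, the density of $\tilde u$ at $u'$ with respect to $\pi$ is $\int p_up_{u'}/\bar p\,dy$. It does not depend on $\varphi$, because the posterior is unchanged when $Y$ is multiplied by a unit scalar. On the grid, this gives

$$\mathbb P(\tilde n=n'\mid n,\varphi)\le H((n'-n)\Delta),\qquad n'\ne n. \tag{10}$$

## III. Necessary Condition

In this section, we bound the error of every estimator from below. The first lemma imitates a strong observation using a weak one. Its cost depends on the number of possible signals, but not on their geometry or energy.

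**Lemma III.1.** *Let $0<\lambda<1$ and $q>(1-\lambda)^2/\lambda^2$. There is $\kappa=\kappa(\lambda,q)>0$ with the following property. For any vectors $x_1,\dots,x_J$ in a Euclidean space, there is a randomized map $T$ such that*

$$\mathbb Ef\big(T(\lambda x_i+Z)\big)\le\big(J^q\,\mathbb Ef(x_i+Z)\big)^\kappa \tag{11}$$

*for every $i$ and every measurable $f$ with values in $[0,1]$.*

*Proof:* From $\lambda x_i+Z$ and an independent Brownian bridge, construct $X_t=\lambda x_it+B_t$ for $0\le t\le1$, where $B$ is a standard Brownian motion. Define

$$\ell_k(t)=e^{\lambda\langle x_k,X_t\rangle-\lambda^2\|x_k\|^2t/2},\qquad m_t=\frac{\sum_k\ell_k(t)x_k}{\sum_k\ell_k(t)},\qquad T=X_1+(1-\lambda)\int_0^1m_t\,dt.$$

This construction does not use $i$. Put $e_t=x_i-m_t$, which is bounded and adapted, and let

$$S=\int_0^1\|e_t\|^2dt,\qquad G=\int_0^1\langle e_t,dB_t\rangle.$$

Itô's formula gives $d\log\sum_k\ell_k=\lambda\langle m_t,dX_t\rangle-\frac12\lambda^2\|m_t\|^2dt$, which is the likelihood-ratio formula of [16]. Subtracting this from $d\log\ell_i$, we obtain

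$$\lambda G+\frac{\lambda^2}2S=\log\frac{J\ell_i(1)}{\sum_k\ell_k(1)}\le\log J. \tag{12}$$

We also have $T=x_i+B_1-(1-\lambda)\int_0^1e_t\,dt$. Let $D=\frac12(1-\lambda)^2S-(1-\lambda)G$. By Girsanov's theorem,

$$\mathbb E[f(T)e^{-D}]=\mathbb Ef(x_i+Z).$$

Set $\epsilon=(q\lambda^2-(1-\lambda)^2)/(1-\lambda+q\lambda)^2>0$ and $\tau=\epsilon(1-\lambda+q\lambda)$. Then

$$\epsilon D-q\epsilon\Big(\lambda G+\frac{\lambda^2}2S\Big)=-\tau G-\frac{\tau^2}2S.$$

The exponential of the right side has mean one. Hence (12) gives $\mathbb Ee^{\epsilon D}\le J^{q\epsilon}$. With $\kappa=\epsilon/(1+\epsilon)$, we have $f\le f^\kappa=(fe^{-D})^\kappa(e^{\epsilon D})^{1-\kappa}$. Hölder's inequality now gives (11). ■

We next apply this lemma at every angular scale to obtain the 6 dB property. Let $|t|_N$ denote the distance from $t$ to $N\mathbb Z$.

**Lemma III.2.** *Let $\alpha>1$, $W>0$ and $L\ge1$, and put $\eta=WL^{-(\alpha-1)/2}$. Given unit vectors $a_0,\dots,a_{N-1}$, call $\sqrt Ae^{j\varphi}a_n$ a signal of index $n$. Suppose a randomized estimator $\nu$ satisfies*

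$$\mathbb E|\nu(x+Z)-n|_N^\alpha\le W$$

*for every $n$ and every signal $x$ of index $n$. Then there is a randomized estimator $\nu^*$ such that*

$$\mathbb P\big(|\nu^*(x/2+v+Z_\perp)-n|_N\ge L/2\big)\le C_\alpha\,\eta^{\kappa_\alpha}e^{\|v\|^2}. \tag{13}$$

*This holds for every such $n$ and $x$, every vector $v$, and every standard Gaussian vector $Z_\perp$ in a subspace of real codimension at most four.*

*Proof:* Constants in this proof depend on $\alpha$, and we may assume $\eta\le1$. Choose $0<\delta\le1/4$ with $(1+\delta)(1+2\delta)\le(1+\alpha)/2$. Then choose $\lambda<\beta<1/2$ with $(1-\lambda)^2/\lambda^2<1+\delta$, and put $\beta_0=\sqrt{\beta^2-\lambda^2}$.

For each index, keep $\lceil2\pi\sqrt A\rceil$ equally spaced phases, and call the resulting signals the net. Every signal is within $1/2$ of a net signal of the same index. A ball of radius $r$ contains at most $C(1+r)$ net signals of each index.

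We first estimate $n$ from $Y'=\beta x+Z$, where $x$ is in the net. With an independent standard Gaussian $Z'$, form

$$Y_0=(\beta_0Y'+\lambda Z')/\beta,\qquad Y_1=(\lambda Y'-\beta_0Z')/\beta.$$

These are independent observations of $\beta_0x$ and $\lambda x$ in standard noise.

*One window.* Let $I$ be a set of indices and let $r\ge1$. Among the net signals with index in $I$, choose $\hat x$ to minimize $\|Y_0-\beta_0\hat x\|$. Retain those within distance $r$ of $\hat x$; there are at most $C|I|r$ of them. Apply to $Y_1$ the map $T$ of Lemma III.1 for the retained signals, with $q=1+\delta$, and then apply $\nu$.

Suppose $n\in I$. Summing over the net signals $x''$ with index in $I$, we have

$$\mathbb P(\|\hat x-x\|>r)\le\sum_{\|x''-x\|>r}e^{-\beta_0^2\|x''-x\|^2/8}\le C|I|e^{-\beta_0^2r^2/16}.$$

Now condition on $Y_0$ and use (11) with Markov's inequality. The procedure makes an error of size at least $h$ with probability at most

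$$C|I|e^{-\beta_0^2r^2/16}+\big((C|I|r)^{1+\delta}Wh^{-\alpha}\big)^\kappa. \tag{14}$$

*All scales.* For $i\ge0$, put

$$t_i=2^{(1+\delta)^i},\qquad h_i=Lt_i/4,\qquad r_i=(Lt_i/\eta)^\delta.$$

At stage $i$, fix a maximal $h_{i+1}$-separated set of centers in $\mathbb R/N\mathbb Z$. The window of a center consists of the indices within $2h_{i+1}$ of it. Each window has at most $2Lt_i^{1+\delta}$ indices, and each index lies in at most five windows.

Start with an arbitrary estimate at a stage where $h_{i+1}>N$, and descend to stage $0$. At stage $i$, select the center nearest the current estimate and run its window procedure with $r=r_i$. If the current error is below $h_{i+1}$, the selected window contains $n$.

Take $h=h_i$ in (14). Since $e^{-\beta_0^2r^2/16}\le Cr^{-3/\delta}$, the first term is at most $C\eta/t_i$. By the choice of $\delta$, the second is at most $C(\eta^{1/2}t_i^{-(\alpha-1)/2})^\kappa$.

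We sum these bounds over all stages and all windows containing $n$. This union bound does not depend on which windows are selected, and the series converges. Thus the final error is below $h_0=L/2$, except with probability $C\eta^{\kappa/2}$.

*Perturbation.* Given $X=x/2+v+Z_\perp$, let $\nu^*$ run the above estimator on $2\beta X+\sqrt{1-4\beta^2}\,Z''$, with fresh standard noise $Z''$. This input is Gaussian. Its mean is within $\|v\|+1/4$ of $\beta x^\circ$, for a net signal $x^\circ$ of index $n$. Its covariance is the identity, apart from at most four eigenvalues equal to $1-4\beta^2$.

For $s\le1$, the likelihood ratio of $\mathcal N(m,s^2)$ to $\mathcal N(0,1)$ has second moment

$$\frac{e^{m^2/(2-s^2)}}{s\sqrt{2-s^2}}\le\frac{e^{m^2}}s$$

under $\mathcal N(0,1)$. By Cauchy-Schwarz, the failure probability is therefore at most $C\eta^{\kappa/4}e^{(\|v\|+1/4)^2/2}$. This proves (13). ■

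We now show that confusions occur near midpoints, even though the phases are unknown. For directions $u,u'$, write $x=x(u,\varphi)$ and $x'=x(u',\varphi')$. Define the probability law

$$d\mathbb Q_{u,u'}=\frac1{H(u'-u)}\,\frac{g_x(y)g_{x'}(y)}{p_u(y)+p_{u'}(y)}\,\frac{d\varphi}{2\pi}\frac{d\varphi'}{2\pi}\,dy. \tag{15}$$

Under this law, $y$ has density proportional to the integrand in (3). Given $y$, the phases are independent and follow their posterior laws under $u$ and $u'$.

**Lemma III.3.** *Let $\mathcal P$ be the complex span of $a(u)$ and $a(u')$. Under $\mathbb Q_{u,u'}$,*

$$y=\frac{x+x'}2+\xi+Z_\perp,\qquad\mathbb Ee^{\|\xi\|^2/160}\le C, \tag{16}$$

*where $\xi\in\mathcal P$, and $Z_\perp$ is standard Gaussian in $\mathcal P^\perp$ and independent of $(\varphi,\varphi',\xi)$.*

*Proof:* The density (15) factors over $\mathcal P$ and $\mathcal P^\perp$. This gives the claim about $Z_\perp$, so we work in $\mathcal P$, whose real dimension is at most four.

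Write $p_u+p_{u'}=g_0e^F$. The function $F$ is the logarithm of a Laplace transform, so it is convex. Its gradient is $\omega m+\omega'm'$, where

$$\omega=\frac{p_u}{p_u+p_{u'}},\qquad\omega'=1-\omega,\qquad m=\mathbb E[x\mid y],\qquad m'=\mathbb E[x'\mid y].$$

Given $(x,x')$, the density of $y$ is proportional to

$$\exp\big(-\|y\|^2/2+\langle y,x+x'\rangle-F(y)\big).$$

Let $\bar y$ be its mean. The Brascamp-Lieb inequality [17] says that a density $e^{-V}$ with $\nabla^2V\succeq I$ has covariance at most $I$. Applied to all exponential tilts, it bounds the conditional mean of $e^{\langle\zeta,y-\bar y\rangle}$ by $e^{\|\zeta\|^2/2}$. Averaging over $\zeta\sim\mathcal N(0,I/2)$ gives

$$\mathbb E\big[e^{\|y-\bar y\|^2/4}\mid x,x'\big]\le4.$$

Integration by parts gives $\bar y=x+x'-\mathbb E[\nabla F\mid x,x']$. The map $zx+z'x'\mapsto\overline{z'}x+\bar zx'$ is a real isometry of $\mathcal P$. It exchanges $x$ with $x'$ and $p_u$ with $p_{u'}$, so $\mathbb E[\omega\mid x,x']=1/2$. Consequently,

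$$\bar y-\frac{x+x'}2=\mathbb E\big[\omega(x-m)+\omega'(x'-m')\mid x,x'\big].$$

We have $\|\xi\|^2\le2\|y-\bar y\|^2+2\|\bar y-(x+x')/2\|^2$. By Jensen's inequality and symmetry, it remains to prove $\mathbb Ee^{\|x-m\|^2/80}\le C$.

Given $y$, the phase $\varphi$ has density proportional to $e^{k\cos(\varphi-\hat\varphi)}$, where $k=\sqrt A|a(u)^Hy|$. Let $\hat x=x(u,\hat\varphi)$, so that $\|x-\hat x\|^2=2A(1-\cos(\varphi-\hat\varphi))$. If $k\ge A/10$, then

$$\mathbb E\big[e^{\|x-\hat x\|^2/40}\mid y\big]\le\frac{e^{k/2}I_0(k/2)}{I_0(k)}\le C.$$

This suffices, because $\|x-m\|^2\le2\|x-\hat x\|^2+2\mathbb E[\|x-\hat x\|^2\mid y]$.

Under $p_u$, the event $k<A/10$ requires $|a(u)^HZ|>0.9\sqrt A$, which has probability $e^{-0.405A}$. Under $\mathbb Q_{u,u'}$, the density of $y$ is at most $p_u/H$, and $H\ge\bar\Phi(\sqrt{A/2})$ by Lemma II.1. Since $\|x-m\|^2\le4A$, this event contributes at most $e^{A/20-0.405A}/\bar\Phi(\sqrt{A/2})\le C$. ■

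**Lemma III.4.** *Let $\Lambda$ be a randomized map from $\mathbb C^M$ to sets of directions, with $\pi(\Lambda)\le\ell$ always. Suppose $\mathbb Q_{u,u'}(u'\notin\Lambda(y-x/2))\le f$ for all $u,u'$. Then every estimator satisfies*

$$\mathbb E\operatorname{dist}(\hat u,u)^2\ge\frac{1-2f}{2\ell}\iint\operatorname{dist}(u,u')^2H(u'-u)\,d\pi(u)\,d\pi(u'). \tag{17}$$

*Proof:* It suffices to consider deterministic estimators. Let $s(y)=s_{u,u'}(y)$ be the probability that $u'\in\Lambda(y-x/2)$, given the true direction $u$ and the observation $y$. Put $s'=s_{u',u}$. Since $\pi(\Lambda)\le\ell$,

$$\ell\,\mathbb E\operatorname{dist}(\hat u,u)^2\ge\iiint\operatorname{dist}(\hat u(y),u)^2\,p_u(y)s(y)\,dy\,d\pi(u)\,d\pi(u').$$

Average the right side with the expression obtained by exchanging $u$ and $u'$. Apply (9) with weights $p_us$ and $p_{u'}s'$, and use

$$\frac{p_us\cdot p_{u'}s'}{p_us+p_{u'}s'}\ge ss'\frac{p_up_{u'}}{p_u+p_{u'}}\ge(s+s'-1)\frac{p_up_{u'}}{p_u+p_{u'}}.$$

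By hypothesis, the integral of the last expression over $y$ is at least $(1-2f)H(u'-u)$. ■

These lemmas give the main lower bound.

**Theorem III.1.** *In the grid setting, for every linear array, every SNR and every $\alpha>1$,*

$$R\ge\big(1-C_\alpha W_\alpha^{\kappa_\alpha}\big)U. \tag{18}$$

*Moreover, $R\ge(1-CU^\kappa)U$ and $R\ge c\min\{1,U\}$, with absolute constants.*

*Proof:* By (10), the posterior sample satisfies the hypothesis of Lemma III.2 with $W=2W_\alpha$. Take $L=1$, and let $\Lambda$ consist of the indices $n'$ with $|\nu^*-n'|_N<1/2$. There is at most one such index, so $\ell=1/N$.

Under $\mathbb Q_{u,u'}$, we have $y-x/2=x'/2+\xi+Z_\perp$. Given $(\varphi,\varphi',\xi)$, the probability that $\Lambda$ misses $u'$ is at most

$$\min\big\{1,\,C_\alpha W^{\kappa_\alpha}e^{\|\xi\|^2}\big\}\le(C_\alpha W^{\kappa_\alpha})^{1/160}e^{\|\xi\|^2/160}.$$

By (16), we may take $f=C_\alpha W_\alpha^{\kappa_\alpha}$ after renaming the constants. The double integral in (17) equals $2U/N$, which proves (18). The second claim follows from $W_2\le2U$.

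Thus there is an absolute $U_0>0$ such that $R\ge U/2$ whenever $U\le U_0$. Suppose now that $U>U_0$. If $b(k\Delta)<1$ for all $1\le k<N$, then $U$ is continuous in $\Gamma$ and tends to zero as $\Gamma\to\infty$. Raise $\Gamma$ until $U=U_0$. This cannot increase $R$, so the original $R$ is at least $U_0/2$.

Otherwise, $H(k\Delta)=1/2$ for some $k$. Sum (9) over the pairs $(n,n+k)$. Each index occurs in at most two pairs, so $R\ge\frac12(1-k/N)k^2H(k\Delta)\ge1/8$. ■

The condition $\alpha>1$ cannot be relaxed to any $\alpha<1$. Take $M=N$, $d_m=m$ and $\Delta=1/N$, so that the steering vectors are orthogonal and $P_e=\frac12e^{-\Gamma/2}$. With $\Gamma=\gamma\log N$,

$$U\asymp N^{3-\gamma/2},\qquad W_\alpha\asymp N^{1+\alpha-\gamma/2}.$$

For $0<s\le1$, the error probability of ML is at most $\mathbb E\big(Ne^{-|a(u)^HY|^2/2}\big)^s\le N^{s-\gamma s/(1+s)}$. If $2(1+\alpha)<\gamma<4$, taking $s$ slightly below one shows $R/U\to0$, although $W_\alpha\to0$. For every $\gamma>4$, by contrast, (18) gives $R\ge(1-o(1))U$. This includes the range $4<\gamma<6$, where recovery is unreliable.

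We turn to a continuous direction.

**Theorem III.2.** *(a) In the interval setting, for every linear array and every SNR,*

$$R_I\ge c\left(\int_0^1(1-h)h^2H(h)\,dh\right)^{2/3}. \tag{19}$$

*(b) In the lattice setting, let $\alpha>1$ and $S_\alpha=w^{-\alpha}\,\mathbb E\operatorname{dist}(\tilde u,u)^\alpha$. Then*

$$V_2\le C_\alpha(1+S_\alpha)^{2/(\alpha-1)}R_T.$$

*In particular, $V_2\le C(1+R_T/w^2)^2R_T$.*

*Proof:* (a) Let $F(h)=(1-h)_+h^2H(h)$ and $\delta^3=\int_0^1F$. Fix $0<\Delta\le1$ and put $N=\lfloor1/\Delta\rfloor$. If $u$ modulo $\Delta$ is revealed, what remains is a grid problem with $N$ or $N+1$ points. For $k<N$, we have $1-k\Delta\le2(1-k/N)$. Theorem III.1 therefore gives

$$R_I\ge c\min\Big\{\Delta^2,\sum_{1\le k<N}F(k\Delta)\Big\}.$$

Integrating (9) over the pairs $(u,u+h)$ gives $R_I\ge F(h)/2$ for every $h$. We may thus extend the sum to all $k\ge1$, after reducing $c$. The resulting inequality is trivial for $\Delta>1$.

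For $t\ge1$, we have $\sum_{t/2\le k\le t}1/k\ge1/2$. Also $\int_0^\delta F\le\delta^3/6$. Hence

$$\frac1\delta\int_\delta^{2\delta}\sum_{k\ge1}F(k\Delta)\,d\Delta\ge\frac1{2\delta}\int_\delta^1F\ge\frac5{12}\delta^2.$$

Some $\Delta\in[\delta,2\delta]$ therefore gives $R_I\ge c\delta^2$.

(b) Shifts of direction and phase act by unitary maps that preserve the model. So the law of $\tilde u-u$ does not depend on $(u,\varphi)$. Apply Lemma III.2 with $N=\lceil1/w\rceil$, $a_n=a(n/N)$, $\nu=N\tilde u$ and $W=2^\alpha S_\alpha$. Let $\Lambda$ be the arc of radius $(L+1)/(2N)$ around $\nu^*/N$. Its measure is at most $2Lw$.

By (8), $x'$ is within $1/2$ of a signal whose direction $n/N$ is within $1/(2N)$ of $u'$. Thus (13) applies to $y-x/2$ with $\|v\|\le\|\xi\|+1/4$. Averaging with (16) as in Theorem III.1, we may take

$$f=C_\alpha\big(WL^{-(\alpha-1)/2}\big)^{\kappa_\alpha}.$$

Choose $L=C_\alpha(1+S_\alpha)^{2/(\alpha-1)}$ large enough that $f\le1/4$. Then (17) gives $R_T\ge V_2/(4L)$.

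Finally, $(\tilde u,Y)$ has the same law as $(u,Y)$. The triangle inequality through the optimal estimate gives $S_2\le4R_T/w^2$. ■

The Ziv-Zakai bound [7], without valley filling, is $\int_0^1(1-h)hP_e(h)\,dh$. Splitting this integral at $\delta$ and using (4) shows that it is at most $\frac54\delta^2$. So (19) dominates it up to a constant. When both integrals are governed by a floor $P_e\asymp\epsilon$, the Ziv-Zakai bound has order $\epsilon$, while (19) has order $\epsilon^{2/3}$. Inserting $H\ge\bar\Phi(\sqrt\Gamma)$ in (19) recovers Burnashev's exponent $\Gamma/3$ for arrays.

We now evaluate the bound for the random array of [1], where the $d_m$ are independent and uniform on $[0,N]$ and $\Delta=1/N$. Define

$$\psi(t)=t-\log I_0(t),\qquad\mu(\rho)=\min_{0<s\le1}\frac{1+2s}{\psi(s\rho/2)}. \tag{20}$$

For $K$ sources, the signals add, and $\mathbf s$ denotes the increasing vector of their grid indices.

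**Theorem III.3.** *Fix $\rho>0$ and $0<\varepsilon<1$, and let $N-K\to\infty$. Suppose*

$$M\le(1-\varepsilon)\mu(\rho)\log(N-K).$$

*Then, with probability tending to one over the array, every estimator has $\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2\ge c$ for some configuration of $K$ sources, each of per-antenna SNR $\rho$. For $K=1$, we have $R\ge c$ with probability tending to one.*

*Proof:* Put $K-1$ known sources on the first grid points. Place the last source uniformly on the other $N'=N-K+1$ points, with uniform phase. The last entry of $\hat{\mathbf s}$ estimates its index, so it suffices to bound $R$ for this smaller grid.

Extra antennas cannot increase $R$, so we take $M=\lfloor(1-\varepsilon)\mu(\rho)\log N'\rfloor$. By Theorem III.1, it is enough to prove $U\to\infty$ in probability. The limit $\chi$ of $(\log N')/M$ satisfies $(1+2s)\chi>\psi(s\rho/2)$ for all $0<s\le1$.

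For a positive density $f$ on $\mathbb R/\mathbb Z$, put $r(f)=\int f(t)\cos2\pi t\,dt$ and $D(f)=\int f\log f$. We first find $f$ with

$$D(f)<\chi,\qquad D(f)+\frac\rho2\big(1-r(f)\big)<3\chi. \tag{21}$$

The density $f_\tau(t)=e^{\tau\cos2\pi t}/I_0(\tau)$ satisfies $D(f_\tau)+\tau(1-r(f_\tau))=\psi(\tau)$. If $D(f_{\rho/2})<\chi$, then $f_{\rho/2}$ satisfies (21). Otherwise, let $\tau=s\rho/2$ be the smallest solution of $D(f_\tau)=\chi$. Then $\tau(1-r(f_\tau))<2s\chi$, which gives the second inequality in (21). Both inequalities hold for slightly smaller $\tau$.

By uniform approximation, we may take $f$ to be a positive trigonometric polynomial, of some degree $J$. Choose $D_0>D(f)$ and $r_0<r(f)$ that still satisfy (21).

Put $t_m=d_m/N$, and call a lag $k$ *good* if

$$\sum_m\log f(kt_m)\le MD_0\quad\text{and}\quad\sum_m\cos2\pi kt_m\ge Mr_0.$$

Let $X_k=\mathbf 1\{k\text{ is good}\}\prod_mf(kt_m)$. The mean of $X_k$ is the same for all $k\ge1$, and it tends to one by the law of large numbers under $f$.

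Unless $ik=i'k'$ for some $1\le i,i'\le J$, orthogonality gives

$$\mathbb EX_kX_{k'}\le\Big(\int f(kt)f(k't)\,dt\Big)^M=1.$$

For each $k$, there are at most $J^2$ exceptional values of $k'$, and for these $\mathbb EX_kX_{k'}\le e^{MD_0}=o(N')$.

By Chebyshev's inequality, $\sum_{N'/4\le k\le N'/2}X_k\ge N'/8$ with probability tending to one. On that event, this range contains at least $N'e^{-MD_0}/8$ good lags. Each has $b(k/N)\ge r_0$, so Lemma II.1 gives

$$U\ge c\,(N')^3e^{-MD_0}\,\bar\Phi\big(\sqrt{M\rho(1-r_0)}\big)=e^{M(3\chi-D_0-\rho(1-r_0)/2+o(1))}\to\infty.\qquad■$$

Since $\psi(t)\le t$, we have $\mu(\rho)\ge6/\rho$. For comparison, the necessary number stated in [1] for $K=1$ is asymptotically $(\log N)/(2\rho)$.

## IV. Sufficient Condition

We now prove the matching upper bounds. On the grid, the ML estimator is the beamformer, which maximizes $|a(u)^HY|$, with ties broken uniformly. It does not need to know the source strength.

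**Theorem IV.1.** *In the grid setting, for every linear array and every SNR,*

$$\max\big\{(1-CU^\kappa)U,\ c\min\{1,U\}\big\}\le R\le U, \tag{22}$$

*and the beamformer has mean-square error at most $2U$. Consequently, along any sequence of arrays, grids and SNRs, recovery is reliable if and only if $U\to0$. In that case $R/U\to1$. The same limit holds whenever $W_\alpha\to0$ for a fixed $\alpha>1$.*

*Proof:* Given $Y$, the indices $n$ and $\tilde n$ are independent with the same law. Hence $R=\frac12\mathbb E(\tilde n-n)^2$, and (10) gives $R\le U$.

Comparing two beamformer outputs is the likelihood-ratio test, and its two error probabilities are equal by symmetry. Given $n$, the beamformer therefore returns $n'\ne n$ with probability at most $P_e((n'-n)\Delta)\le H((n'-n)\Delta)$. Summing gives the bound $2U$. The other claims follow from Theorem III.1. ■

For a continuous direction, the union bound must be replaced by a bound on a density. The next lemma shows that the correct cell width is $w$, whatever the shape of the sidelobes.

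**Lemma IV.1.** *In the lattice setting, the density of $\tilde u$ at $u'$, given $u$, is at most $CH(u'-u)/w$.*

*Proof:* For a signal $x$, put

$$v_x=\frac1{2w}\int_{-w}^w(x_h-x)\,dh.$$

By (8), $\|v_x\|\le1$. The $m$th entry of $v_x$ is $-\gamma_m$ times that of $x$, where $\gamma_m\ge0$ is the average of $1-\cos2\pi(d_m-\bar d)h$. The entries of all signals have the same modulus. Therefore

$$\langle x'-x,v_x\rangle\ge0\quad\text{for every signal }x'. \tag{23}$$

By (8) and Jensen's inequality,

$$\int_{-w}^wg_{x_h}(y)\,dh\ge2w\,g_x(y)\,e^{\langle y-x,v_x\rangle-1/2}.$$

Averaging over $\varphi$ and using $w\le1/2$, we get $\bar p\ge w\,p_u\,\mathbb E[e^{\langle y-x,v_x\rangle}\mid u,y]$. Another use of Jensen's inequality gives

$$\frac{p_u}{\bar p}\le\frac1w\,\mathbb E\big[e^{-\langle y-x,v_x\rangle}\mid u,y\big].$$

With expectations now under $\mathbb Q_{u,u'}$, the required density is

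$$\int\frac{p_up_{u'}}{\bar p}=H(u'-u)\,\mathbb E\frac{p_u+p_{u'}}{\bar p}\le\frac{H(u'-u)}w\,\mathbb E\big[e^{-\langle y-x,v_x\rangle}+e^{-\langle y-x',v_{x'}\rangle}\big].$$

By (16) and (23), $-\langle y-x,v_x\rangle\le\|\xi\|-\langle Z_\perp,v_x\rangle$. The first exponential thus has mean at most $e^{1/2}\,\mathbb Ee^{\|\xi\|}\le C$. The second is bounded in the same way. ■

**Theorem IV.2.** *In the lattice setting, with $w\le1/2$,*

$$c\,R_T\le V_2\le C(1+R_T/w^2)^2R_T. \tag{24}$$

*Hence, along any sequence of such arrays and SNRs, $R_T=O(w^2)$ if and only if $V_2=O(w^2)$. Moreover, if $V_\alpha\le Bw^\alpha$ for some $\alpha>1$ and $B>0$, then $c_{\alpha,B}V_2\le R_T\le CV_2$.*

*Proof:* Lemma IV.1 gives $\mathbb E\operatorname{dist}(\tilde u,u)^\alpha\le CV_\alpha$. Taking $\alpha=2$ gives $R_T\le CV_2$. In general it gives $S_\alpha\le CV_\alpha/w^\alpha$, and the remaining claims follow from Theorem III.2(b). ■

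The quantity $V_2$ is an integral form of the method of interval errors: each cell of width $w$ contributes its squared offset times its two-point error. Theorem IV.2 shows that no estimator can stay within a constant factor of the CRB once $V_2/w^2$ diverges.

Finally, we match Theorem III.3 for one source. The proof uses a fractional moment, as in Gallager's expurgated bound [18].

**Theorem IV.3.** *Fix $\rho>0$ and $\varepsilon>0$. Consider one source and the random array with*

$$M\ge(1+\varepsilon)\mu(\rho)\log N,\qquad N\to\infty.$$

*The mean-square index error of the beamformer, maximized over all grid directions and all amplitudes with $|\theta|^2/\sigma^2\ge\rho$, tends to zero in probability over the array.*

*Proof:* Put $\Gamma=M\rho$. By (5), this maximum is at most

$$\tilde U=(2+\Gamma)\sum_{k=1}^{N-1}k^2e^{-\Gamma(1-b(k/N))/2}.$$

Let $s$ attain the minimum in (20), and put $\tau=s\rho/2$. The variable $Mb(k/N)$ is the modulus of a sum of $M$ independent uniform unit complex numbers. Averaging over a common rotation gives

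$$\mathbb EI_0\big(\tau Mb(k/N)\big)=I_0(\tau)^M.$$

Hence $\mathbb Ee^{\tau Mb(k/N)}\le C\sqrt{1+\Gamma}\,I_0(\tau)^M$. Since $t\mapsto t^s$ is subadditive,

$$\mathbb E\tilde U^s\le C(2+\Gamma)^{3/2}N^{1+2s}e^{-M\psi(\tau)}\le C(2+M\rho)^{3/2}e^{-M\psi(\tau)\varepsilon/(1+\varepsilon)}\to0.$$

Markov's inequality completes the proof. ■

Taking $s=1$ in (20) shows that $\mu(\rho)\sim6/\rho$ as $\rho\to0$. As $t\to\infty$, the increasing function $\psi$ satisfies $\psi(t)\sim\frac12\log t$. Taking $s=1/\log\rho$ then shows that $\mu(\rho)\sim2/\log\rho$ as $\rho\to\infty$. The conditions are collected below.

| Setting and goal | Necessary condition | Sufficient condition |
|---|---|---|
| Any array, one source on a grid, $R\to0$ | $U\to0$ | $U\to0$ |
| Lattice array with $w\le1/2$, one source, $R_T=O(w^2)$ | $V_2=O(w^2)$ | $V_2=O(w^2)$ |
| Random array, one source, fixed $\rho$, reliable recovery | $M\ge(1-o(1))\mu(\rho)\log N$ | $M\ge(1+\varepsilon)\mu(\rho)\log N$ |
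| Random array, $K$ sources, fixed $\rho$, $N-K\to\infty$, vanishing worst-case error | $M\ge(1-o(1))\mu(\rho)\log(N-K)$ | not treated |

## V. Conclusion

For one source on a grid, a single sum over the beampattern decides whether reliable $\ell_2$ support recovery is possible with any given linear array. When it is possible, the same sum gives the minimum error asymptotically, including its constant. This yields the exact first-order number of antennas for the random linear array at every fixed SNR. For lattice arrays, the corresponding integral decides when the CRB is attained up to a constant.

Two questions remain. For several sources, we have proved only a necessary condition. At SNRs well below the threshold, the pairwise sum can overestimate the error, as the example after Theorem III.1 shows, and our bounds need not match there.

## References

[1] Z. Weng and X. Wang, "Support recovery in compressive sensing for estimation of direction-of-arrival," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2011.

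[2] A. Hormati, A. Karbasi, S. Mohajer, and M. Vetterli, "An estimation theoretic approach for sparsity pattern recovery in the noisy setting," arXiv:0911.4880, 2009.

[3] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, 1968.

[4] D. C. Rife and R. R. Boorstyn, "Single-tone parameter estimation from discrete-time observations," *IEEE Trans. Inf. Theory*, vol. 20, no. 5, 1974.

[5] F. Athley, "Threshold region performance of maximum likelihood direction of arrival estimators," *IEEE Trans. Signal Process.*, vol. 53, no. 4, 2005.

[6] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, no. 4, 1949.

[7] D. Chazan, M. Zakai, and J. Ziv, "Improved lower bounds on signal parameter estimation," *IEEE Trans. Inf. Theory*, vol. 21, no. 1, 1975.

[8] K. L. Bell, Y. Ephraim, and H. L. Van Trees, "Explicit Ziv-Zakai lower bound for bearing estimation," *IEEE Trans. Signal Process.*, vol. 44, no. 11, 1996.

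[9] Z. Zhang, Z. Shi, and Y. Gu, "Ziv-Zakai bound for DOAs estimation," arXiv:2209.03700, 2022.

[10] A. J. Weiss and E. Weinstein, "A lower bound on the mean-square error in random parameter estimation," *IEEE Trans. Inf. Theory*, vol. 31, no. 5, 1985.

[11] M. V. Burnashev, "A new lower bound for the α-mean error of parameter transmission over the white Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 30, no. 1, 1984.

[12] M. V. Burnashev, "On the minimum attainable mean-square error for parameter transmission over the white Gaussian channel," *Probl. Inf. Transm.*, vol. 21, no. 4, 1985.

[13] N. Weinberger and N. Merhav, "Lower bounds on parameter modulation-estimation under bandwidth constraints," arXiv:1606.06576, 2016.

[14] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005.

[15] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, no. 1, 1967.

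[16] T. Kailath, "A general likelihood-ratio formula for random signals in Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 15, no. 3, 1969.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, no. 4, 1976.

[18] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.
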